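\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\RG}{R_m^{\mathrm{GBS}}}
\newcommand{\RO}{R_m^{\mathrm{BO}}}
\newcommand{\RS}{R_m^{\mathrm{SC}}}

\title{The Exact Excess Bayes Risk of the Gavrilov--Benjamini--Sarkar Step-Down Procedure and Its Second-Order Optimality Under Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the Gavrilov--Benjamini--Sarkar (GBS) step-down procedure in the sparse Gaussian two-groups model. \citet{GC2026a} proved that, at suitable nominal levels, the ratio of its Bayes risk to that of the Bayes Oracle tends to one. We find an asymptotic equivalent for the \emph{difference} of the two risks. It holds for every sequence of levels bounded away from one, with no calibration condition and no condition on the expected number of signals, and it contains the earlier theorem as a special case. For a fixed loss ratio we then choose the level from the data. The total excess risk over all $m$ tests, measured in units of one missed signal, becomes $O(1/\log(1/p_m))$, where $p_m$ is the proportion of signals. No procedure that must learn $p_m$ has a smaller order in the local minimax sense, and when $mp_m\to\infty$ our procedure attains the exact local minimax constant. For $p_m\asymp m^{-\beta}$, $0<\beta\le1$, the relative excess risk is $O(m^{\beta-1}/\log m)$. The earlier guarantees are $o(1)$ for GBS and $O(1/\log m)$ for the Benjamini--Hochberg procedure.
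\end{abstract}

\section{Introduction}

Many large studies measure thousands of effects of which only a few are nonzero, and the task is to say which ones. The usual safeguard against multiplicity is control of the false discovery rate (FDR), introduced with the step-up (BH) procedure of \citet{BH1995}. Later procedures gain power by adapting to the number of true nulls. They include the two-stage method of \citet{BKY2006} and the step-down (GBS) procedure of \citet{GBS2009}, both of which control the FDR under independence.

Error control does not tell us how many decisions are wrong. Under a two-groups prior and an additive loss, the benchmark for that question is the Bayes Oracle, which knows the proportion and the strength of the signals. \citet{BCFG2011} called a procedure asymptotically Bayes optimal under sparsity (ABOS) if the ratio of its risk to the Oracle risk tends to one, and proved this for BH. \citet{FCMB2010} treated other effect distributions and the linear step-down procedure. A parallel minimax theory is given by \citet{ACR2024}.

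For GBS, the ABOS property is due to \citet{GC2026a}. \citet{GC2026b} extended it to versions of GBS adapted to one-factor dependence, and \citet{G2026} proved sharp asymptotic minimaxity. These are first-order results. If $m$ is the number of tests and $p_m$ the proportion of signals, ABOS allows any excess of $o(mp_m)$ errors. In particular it cannot distinguish between nominal levels that differ by a power of $\log(1/p_m)$.

The closest work on rates is \citet{NR2012}. For $p_m\asymp m^{-\beta}$ they showed that BH at a level proportional to $1/\log m$ has relative excess risk $O(1/\log m)$ in the present model. For $\beta<1$ this still allows polynomially many excess errors. They also identified the level, depending on the unknown parameters, at which the population version of BH coincides with the Oracle. For component distributions that do not change with $m$, rates of regret go back to \citet{HVR1965}, and \citet{SXF2024} obtained regret of order $m^{-2/3}$ per test for a nonparametric procedure.

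Our aim is to determine the excess risk of GBS exactly, and then to make it as small as possible. Theorem~\ref{thm:exact} gives an asymptotic equivalent for it as the sum of a calibration term and a fluctuation term. The equivalent remains valid when the calibration term vanishes, and it covers vanishing, bounded and diverging expected signal counts. Theorem~\ref{thm:sc} shows that GBS at a level estimated from a first pass through the data has total excess risk tending to zero. Theorem~\ref{thm:lower} shows that its rate is optimal among all procedures, and so is its constant when $mp_m\to\infty$. As far as we know, these results are new.

Separate bounds on the two kinds of error are too crude for this purpose, because their changes cancel to first order near the Oracle threshold. We write the risk of GBS instead as an average of fixed-threshold risks over a leave-one-out threshold. This identity is the one behind the power formula of \citet[Theorem~3.2]{RV2011}. We then determine the law of that threshold, with enough control of its moments to pass to expectations. Gaussian limits for FDR thresholds in a fixed model appear in \citet{N2008}, and the number of false rejections of stepwise tests was studied by \citet{FR2002}. Our oracle level adapts the one of \citet{NR2012} to the GBS constants. Using a first pass to reset the level is the idea of \citet{BKY2006}, whose goal was FDR control.

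Section~\ref{sec:model} sets out the model and the procedures. Section~\ref{sec:analysis} states the auxiliary lemmas and ends with the main theorems and their proofs. Section~\ref{sec:discussion} discusses their scope. The lemmas are proved in the Appendix.

\section{Model Formulation and Preliminaries}
\label{sec:model}

All parameters may depend on $m$, and we usually omit that index. We write $x\sim y$ if $x/y\to1$, $x\lesssim y$ if $x=O(y)$, and $\|\cdot\|_k$ for the $L^k$ norm. The letter $K$ denotes constants that may change from line to line. The standard normal density, survival function and hazard function are $\phi$, $\bar\Phi$ and $h=\phi/\bar\Phi$.

\subsection{Sparse Gaussian Sequence Model}

Let $(\nu_i,X_i)$, $1\le i\le m$, be independent pairs with $\nu_i\sim\mathrm{Bernoulli}(p)$ and
\[
X_i\mid\nu_i=0\ \sim N(0,1),\qquad X_i\mid\nu_i=1\ \sim N(0,s^2),\qquad s^2=1+u.
\]
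This is the normal means model with unit noise variance and an $N(0,u)$ slab. We test $H_{0i}:\nu_i=0$ using $P_i=2\bar\Phi(|X_i|)$. With $z_t=\bar\Phi^{-1}(t/2)$, the distribution function and density of a signal $p$-value are
\[
G(t)=2\bar\Phi(z_t/s),\qquad g(t)=s^{-1}\exp\{(1-s^{-2})z_t^2/2\}.
\]
Put $F(t)=(1-p)t+pG(t)$, $n=m-1$ and $\lambda=mp$.

\subsection{Bayes Risk and the Bayes Oracle}

Each false discovery costs $\delta_0$ and each missed signal costs $\delta_A$. The Bayes risk is the expected total cost. Put $\delta=\delta_0/\delta_A$, $f=(1-p)/p$ and $v=uf^2\delta^2$. Rejecting whenever $P_i\le t$ has risk
\[
R(t)=m\{\delta_0(1-p)t+\delta_Ap(1-G(t))\}.
\]
When $s\delta f>1$, the Bayes Oracle uses the threshold $t_*\in(0,1)$ defined by $g(t_*)=\delta f$. Thus $\RO=R(t_*)$, and $z_*=z_{t_*}$ satisfies
\begin{equation}\label{eq:zstar}
z_*^2=\frac{2s^2}{s^2-1}\log(s\delta f).
\end{equation}
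We measure excess risk in units of the Type-I risk of the Oracle:
\[
A=m\delta_0(1-p)t_*,\qquad \Delta(x)=\frac{R(xt_*)-R(t_*)}{A},\quad 0\le x\le1/t_*.
\]

\subsection{Sparse Asymptotic Framework}

Theorem~\ref{thm:exact} needs only the first of the following assumptions. The second is the framework of \citet{BCFG2011}, with the expected signal count bounded below.

\begin{assumption}\label{as:1}
As $m\to\infty$, $p\to0$, $u\to\infty$ and $v\to\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
Assumption~\ref{as:1} holds, $(\log v)/u\to C\in(0,\infty)$, and $\liminf\lambda>0$.
\end{assumption}

If $\delta$ is fixed, Assumption~\ref{as:2} gives $u\sim(2/C)\log(1/p)$. For standard normal $Z$, let $M_k=M_k(C)=\E(Z^{2k}\mid Z^2>C)$, so that
\[
M_1=1+\sqrt C\,h(\sqrt C),\qquad M_2=3+(C+3)\sqrt C\,h(\sqrt C).
\]
With $\sigma^2=M_2-M_1^2$, our results involve
\[
q_*=2\bar\Phi(\sqrt C),\qquad \mu_*=\lambda q_*,\qquad B_C=\frac{h(\sqrt C)}{\sqrt C},\qquad \Sigma_C=1+\frac{(M_1-C)^2}{\sigma^2}.
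\]

\subsection{The Gavrilov--Benjamini--Sarkar Procedure}

Given an increasing function $d:(0,m]\to(0,1)$, the step-down procedure compares the ordered $p$-values $P_{(j)}$ with $d(j)$ for $j=1,2,\dots$ and rejects until the first $j$ with $P_{(j)}>d(j)$. The GBS procedure at level $\alpha\in(0,1)$ uses
\[
c_\alpha(x)=\frac{\alpha x}{m+1-(1-\alpha)x},
\]
which increases in both $x$ and $\alpha$. Its Bayes risk is $\RG$. Theorem~1 of \citet{GC2026a} states that $\RG/\RO\to1$ if Assumption~\ref{as:2} holds and
\begin{equation}\label{eq:old}
\lambda\to\infty,\quad \alpha\to0,\quad \alpha f\to\infty,\quad \alpha\delta\to0,\quad \log(\alpha\delta)=o(u).
\end{equation}

Let $\kappa_\alpha$ be the smallest root in $[1,m]$ of $x=1+nF(c_\alpha(x))$, and put
\[
t_\alpha=c_\alpha(\kappa_\alpha),\qquad \mu_\alpha=npG(t_\alpha),\qquad \rho_\alpha=t_\alpha/t_*.
\]
Here $t_\alpha$ is the deterministic centre of the GBS threshold, and $\mu_\alpha$ is essentially the expected number of signals below it. Since $c_\alpha(x)/(1-c_\alpha(x))=\alpha x/(m+1-x)$, we have $\alpha=a(t_\alpha)$, where
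\[
a(t)=\frac{t}{1-t}\cdot\frac{1+n(1-F(t))}{1+nF(t)}.
\]
We call $\alpha^\circ=a(t_*)$ the \emph{oracle level}. It is a function of the unknown parameter $\theta=(\log p,\log s)$.

\subsection{The Self-Calibrated GBS Procedure}

The following procedure estimates $\alpha^\circ$. Its only inputs are the data and the loss ratio $\delta$. Let $\ell(x)=2+\log(m/x)$ and $d_0(x)=x/\{(m+1)\ell(x)^2\}$.

\begin{enumerate}
\item Run the step-down procedure based on $d_0$, and let $J_0$ be one plus its number of rejections. If $J_0=m+1$, set $\hat\alpha=1/2$ and go to step 4. Otherwise put $t_0=d_0(J_0)$ and $\ell_0=\ell(J_0)$.
\item Find $\hat\theta$, with $0<\hat p<1<\hat s$, such that
\begin{equation}\label{eq:moments}
n\,\E_{\hat\theta}\bigl[X^{2r}\one\{|X|\ge z_{t_0}\}\bigr]=\sum_iX_i^{2r}\one\{P_i\le t_0\},\qquad r=0,1.
\end{equation}
On the left, $X$ has the mixture law with parameter $\hat\theta$ and $t_0$ is held fixed. There is at most one solution (Lemma~\ref{lem:scloo}). Put $\tilde\alpha=\alpha^\circ(\hat\theta)$, or $\tilde\alpha=0$ if this is undefined.
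\item Let $\hat\alpha$ be the point nearest to $\tilde\alpha$ in the interval
\begin{equation}\label{eq:clip}
\bigl[\max\{\ell_0^{-2},(J_0\ell_0)^{-1}\},\ \min\{1/2,\,J_0/\ell_0\}\bigr],
\end{equation}
which always contains $1/\ell_0$.
\item Apply GBS at level $\hat\alpha$ to all $m$ hypotheses.
\end{enumerate}
We denote the Bayes risk of this procedure by $\RS$.

\section{Asymptotic Excess Risk Analysis of the GBS Procedure}
\label{sec:analysis}

The GBS threshold misses $t_*$ for two reasons. Its centre may be misplaced, and it fluctuates around that centre. We study these in turn, and then the effect of estimating the level.

\subsection{Control of the Calibration Component}

Let $\psi(x)=x-1-\log x$. The first lemma shows that missing the Oracle threshold by a factor $x$ costs about $A\psi(x)$.

\begin{lemma}[Shape of the risk]\label{lem:shape}
\leavevmode
\begin{enumerate}[label=(\alph*)]
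\item We have $tg(t)\le G(t)/s$. Hence $G(t')/G(t)\le(t'/t)^{1/s}$ for $t\le t'$.
\item The function $\Delta$ decreases on $[0,1]$ and increases afterwards. Also $0\le\Delta\le\psi$ and $|\Delta(x)-\Delta(y)|\le|x-y|+|\log(x/y)|$.
\item Under Assumption~\ref{as:1}, $\Delta=(1+o(1))\psi$ uniformly on $[x_0,1/t_*]$ for each fixed $x_0>0$.
\item Under Assumption~\ref{as:2}, $x_0$ in (c) may depend on $m$, provided $\log x_0=o(u)$. If $\log(t/t_*)=o(u)$, then $z_t^2/s^2\to C$ and $G(t)\to q_*$. Moreover,
\begin{equation}\label{eq:A}
A\sim\frac{\delta_AB_C\mu_*}{u},\qquad t_*\sim\frac{B_Cpq_*}{\delta u},\qquad \RO\sim\delta_A\lambda(1-q_*).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\subsection{Control of the Fluctuation Component}

Leave out the first observation and define
\[
N(t)=\sum_{i=2}^m\one\{P_i\le t\},\qquad J(d)=\min\{j\ge1:N(d(j))<j\}\le m.
\]

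\begin{lemma}[Leave-one-out representation]\label{lem:loo}
With $J=J(d)$, we have $N(d(J))=J-1$. The step-down procedure based on $d$ rejects $H_{01}$ if and only if $P_1\le d(J)$. Its excess risk is therefore exactly $A\,\E\Delta(d(J)/t_*)$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

For $0<\varepsilon\le1/4$, call $d$ \emph{$\varepsilon$-regular} if it is increasing and continuously differentiable, $d(0+)=0$, and
\[
md'(x)\le1-\varepsilon,\qquad xd'(x)\le2d(x)\qquad\text{for }0<x\le\varepsilon m.
\]
Differentiation shows that $d_0$ is $\varepsilon$-regular for every such $\varepsilon$, and that $c_\alpha$ is $\varepsilon$-regular when $\alpha\le(1-\varepsilon)^3$.

\begin{lemma}[Concentration of the stopping index]\label{lem:conc}
Let Assumption~\ref{as:1} hold and fix $\varepsilon$. For all large $m$ and every $\varepsilon$-regular $d$, the equation $x=1+nF(d(x))$ has exactly one root $\kappa$ in $[1,\varepsilon m]$. With $\mu=npG(d(\kappa))$,
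\[
\varepsilon\kappa\le1+\mu\le\kappa,\qquad \|J(d)-\kappa\|_k\le K\sqrt\kappa,\qquad \Pp\{J(d)>\varepsilon m\}\le e^{-\varepsilon^4m/2}
\]
for every $k\ge1$, where $K$ depends only on $\varepsilon$ and $k$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The limiting form of the stopping index is as follows. Let $\xi_1\sim\mathrm{Poisson}(\mu+\alpha)$ and $\xi_2,\xi_3,\ldots\sim\mathrm{Poisson}(\alpha)$ be independent, and put $Q=\min\{j\ge1:\xi_1+\dots+\xi_j<j\}$. Then $Q-1$ has the generalized Poisson law of \citet{CJ1973}. For $\mu\ge0$ and $0\le\alpha<1$, define
\begin{equation}\label{eq:V}
\V(\mu,\alpha)=\E\,\psi\Bigl(\frac{Q}{\E Q}\Bigr)
=\log\frac{1+\mu}{1-\alpha}-\sum_{j\ge2}\frac{(\mu+\alpha)(\mu+\alpha j)^{j-2}e^{-\mu-\alpha j}}{(j-1)!}\log j.
\end{equation}
The series is given for computation and is not used in the proofs. Write $\tau_\alpha=c_\alpha(J(c_\alpha))$ for the leave-one-out GBS threshold, and $W=\tau_\alpha/t_\alpha$.

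\begin{lemma}[Fluctuation of the GBS threshold]\label{lem:fluct}
Let Assumption~\ref{as:1} hold and fix $\bar\alpha<1$. All levels below are at most $\bar\alpha$.
\begin{enumerate}[label=(\alph*)]
\item $\V$ is continuous, bounded, and positive except at $(0,0)$. As $\mu\to\infty$, $\V(\mu,\alpha)\sim1/\{2\mu(1-\alpha)\}$ uniformly in $\alpha$.
\item Uniformly in $\alpha$, we have $\kappa_\alpha\sim(1+\mu_\alpha)/(1-\alpha)$, $t_\alpha\sim\alpha\kappa_\alpha/m$, and, for every $k$,
\[
\|\sqrt{\kappa_\alpha}(W-1)\|_k+\|\kappa_\alpha\psi(W)\|_k=O(1).
\]
\item If $\mu_\alpha\to\infty$, then
$(1-\alpha)\sqrt{\kappa_\alpha}\log W=\{N(t_\alpha)-nF(t_\alpha)\}/\sqrt{\kappa_\alpha}+o_P(1)$.
\item Suppose $\alpha$ converges and $\mu_\alpha$ converges in $[0,\infty]$. Put $\V_m=\V(\mu_\alpha,\alpha)$. Then, for some constant $w\in(0,1)$,
\[
\E\psi(W)\sim\V_m,\qquad \E W-1=o(\V_m^{1/2}),\qquad \E[(1+\psi(W))\one\{W<w\}]=o(\V_m).
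\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\subsection{Control of the Estimated Level}

The next lemma shows that the oracle level is asymptotically insensitive to small changes in $\log p$. The procedure corrects for these itself, through its number of rejections.

\begin{lemma}[Sensitivity]\label{lem:sens}
Let Assumption~\ref{as:2} hold with $\delta$ fixed. Then $\alpha^\circ\asymp1/u$, $t_{\alpha^\circ}=t_*$ for large $m$, and $\nabla_\theta\log t_*\to(1,C-1)$. If also $\lambda\to\infty$, then $\nabla_\theta\log\alpha^\circ\to(0,C-M_1)$ and
\begin{equation}\label{eq:sens}
\log\rho_\alpha=(1+o(1))\log(\alpha/\alpha^\circ)\quad\text{uniformly for }\alpha^\circ/2\le\alpha\le2\alpha^\circ.
\end{equation}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

These limits hold along every parameter sequence satisfying the assumptions, so they are uniform over balls of radius $o(1)$ around $\theta$. We use this observation repeatedly.

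The self-calibrated procedure uses the same observations to choose the level and to test. Its risk nevertheless has an exact leave-one-out form. From now on, $J_0$, $t_0$, $\ell_0$, $\hat\theta$, $\tilde\alpha$ and $\hat\alpha$ denote the quantities computed with $P_1$ replaced by $1$, and $\hat\tau=\tau_{\hat\alpha}$.

\begin{lemma}\label{lem:scloo}
The equations \eqref{eq:moments} have at most one solution, and $\RS-\RO=A\,\E\Delta(\hat\tau/t_*)$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{lemma}[Accuracy of the estimated level]\label{lem:est}
Let Assumption~\ref{as:2} hold with $\delta$ fixed and $\lambda\to\infty$. Put
\[
U_0=\{N(t_*)-nF(t_*)\}/\sqrt{\mu_*},\qquad \hat y=\sqrt{\mu_*}\,\log(\hat\alpha/\alpha^\circ).
\]
Then $(U_0,\hat y)$ converges in law to a pair of independent centred normal variables with variances $1$ and $\Sigma_C-1$. There are events $\Omega_m$ on which $|\hat y|\le K\mu_*^{1/4}$ and such that, for every $k$,
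\[
\Pp(\Omega_m^c)=O(\lambda^{-k}),\qquad \E\bigl[|\hat y|^k\one_{\Omega_m}\bigr]=O(1).
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\subsection{Main Theoretical Results}

The first theorem requires neither Assumption~\ref{as:2} nor any of the conditions in \eqref{eq:old}.

\begin{theorem}[Exact excess risk of the GBS procedure]\label{thm:exact}
Let Assumption~\ref{as:1} hold. For every sequence of levels with $\limsup\alpha<1$,
\[
\RG-\RO\ \sim\ A\bigl\{\Delta(\rho_\alpha)+\V(\mu_\alpha,\alpha)\bigr\}.
\]
\end{theorem}

\begin{proof}
Write $\rho=\rho_\alpha$. By Lemma~\ref{lem:loo} we must show that $\E\Delta(\rho W)\sim\Delta(\rho)+\V_m$. By passing to subsequences, we may assume that $\alpha$ converges and that $\mu_\alpha$ and $\rho$ converge in $[0,\infty]$.

Suppose first that $\rho\to0$. Lemma~\ref{lem:shape}(b,c) gives $\liminf\Delta(\rho)\ge\psi(x_0)$ for every $x_0\in(0,1)$, so $\Delta(\rho)\to\infty$. By Lemma~\ref{lem:shape}(b),
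\[
|\Delta(\rho W)-\Delta(\rho)|\le\rho|W-1|+|\log W|\le K(1+\psi(W)).
\]
The right side has bounded expectation and $\V_m$ is bounded. The claim follows.

Now suppose that $\lim\rho>0$. We use the identity
\begin{equation}\label{eq:split}
\psi(\rho W)=\psi(\rho)+\psi(W)+(\rho-1)(W-1).
\end{equation}
If $\rho$ is bounded, then $|\rho-1|\lesssim\psi(\rho)^{1/2}$. If $\rho\to\infty$, then $\rho-1\sim\psi(\rho)$. In either case Lemma~\ref{lem:fluct}(d) shows that the last term of \eqref{eq:split} has expectation $o(\psi(\rho)+\V_m)$. Hence $\E\psi(\rho W)\sim\psi(\rho)+\V_m$.

On $\{W\ge w\}$, Lemma~\ref{lem:shape}(c) gives $\Delta(\rho W)=(1+o(1))\psi(\rho W)$ uniformly. On $\{W<w\}$, \eqref{eq:split} gives
\[
0\le\Delta(\rho W)\le\psi(\rho W)\le\psi(\rho)+\psi(W)+1,
\]
so this event contributes $o(\psi(\rho)+\V_m)$ to both expectations, by Lemma~\ref{lem:fluct}(d). Since $\Delta(\rho)=(1+o(1))\psi(\rho)$, the proof is complete.
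\end{proof}

Under the calibration condition of \citet{GC2026a}, the formula simplifies.

\begin{corollary}[Exact rate in the ABOS theorem]\label{cor:rate}
Let Assumption~\ref{as:2} hold, with $\limsup\alpha<1$ and $\log(\alpha\delta)=o(u)$. Then
\begin{equation}\label{eq:rate}
\frac{\RG}{\RO}-1\ \sim\ \frac{q_*B_C}{(1-q_*)\,u}\bigl\{\rho_\alpha-1-\log\rho_\alpha+\V(\mu_\alpha,\alpha)\bigr\},
\end{equation}
where
\[
\mu_\alpha\sim\mu_*,\qquad \rho_\alpha\sim\frac{\alpha\delta u}{(1-\alpha)B_C}\Bigl(1+\frac1{\mu_*}\Bigr).
\]
If also $\alpha\delta\to0$, then \eqref{eq:rate} tends to zero. This gives Theorems~1 and~2 of \citet{GC2026a}.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:fluct}(b) and \eqref{eq:A},
\[
\rho_\alpha\sim\frac{\alpha\delta u(1+\mu_\alpha)}{(1-\alpha)B_C\mu_*}\asymp\alpha\delta u\{\lambda^{-1}+G(\rho_\alpha t_*)\}.
\]
Lemma~\ref{lem:shape}(a) now gives $\alpha\delta u\min(1,\rho_\alpha)^{1/s}\lesssim\rho_\alpha\lesssim\alpha\delta u$, so $\log\rho_\alpha=o(u)$. By Lemma~\ref{lem:shape}(d), $\mu_\alpha\sim\mu_*$ and $\Delta(\rho_\alpha)=(1+o(1))\psi(\rho_\alpha)$. Theorem~\ref{thm:exact} and \eqref{eq:A} yield \eqref{eq:rate}. If $\alpha\delta\to0$, then $\rho_\alpha=o(u)$, and hence $\psi(\rho_\alpha)=o(u)$.
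\end{proof}

\begin{corollary}[The best deterministic level]\label{cor:best}
Let Assumption~\ref{as:2} hold with $\delta$ fixed. At the level $\alpha^\circ$,
\[
\RG-\RO\sim\delta_AB_C\,\mu_*\V(\mu_*,0)/u,
\]
which is equivalent to $\delta_AB_C/(2u)$ if $\lambda\to\infty$. No sequence of levels bounded away from one has asymptotically smaller excess risk.
\end{corollary}

\begin{proof}
Consider levels with $\rho_\alpha\asymp1$. Then $\mu_\alpha\sim\mu_*$ and $\alpha\sim mt_\alpha/\kappa_\alpha\lesssim1/u$. So $\V(\mu_\alpha,\alpha)\sim\V(\mu_*,0)$ by Lemma~\ref{lem:fluct}(a). The remaining term $\Delta(\rho_\alpha)$ is nonnegative, and it vanishes at $\alpha^\circ$ by Lemma~\ref{lem:sens}. Along any subsequence on which $\rho_\alpha$ tends to $0$ or $\infty$, we have $\Delta(\rho_\alpha)\to\infty$. Both claims follow from Theorem~\ref{thm:exact} and \eqref{eq:A}.
\end{proof}

\begin{remark}
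Let $p\asymp m^{-\beta}$ with $0<\beta<1$, let $\delta$ be fixed, and take $\alpha=\zeta/\log m$. Then \eqref{eq:rate} gives
\[
(\log m)\Bigl(\frac{\RG}{\RO}-1\Bigr)\to\frac{q_*CB_C}{2\beta(1-q_*)}\,\psi\Bigl(\frac{2\zeta\beta\delta}{CB_C}\Bigr).
\]
Since $CB_C$ is strictly increasing, the limit is positive for all but one value of $C$. Apart from that value, the excess risk has order $\delta_Am^{1-\beta}/\log m$, whereas at the oracle level it has order $\delta_A/\log m$.
\end{remark}

The self-calibrated procedure achieves the smaller order without knowing $p$ or $u$.

\begin{theorem}[Vanishing excess risk of self-calibrated GBS]\label{thm:sc}
Let Assumption~\ref{as:2} hold with $\delta$ fixed. Then $\RS-\RO=O(\delta_A/u)$. If $\lambda\to\infty$, then
\[
\RS-\RO\ \sim\ \frac{\delta_AB_C\Sigma_C}{2u}.
\]
\end{theorem}

\begin{proof}
\emph{A crude bound.} Let $\bar J=J(c_{1/2})$. Both $J_0$ and $J(c_{\hat\alpha})$ are at most $\bar J$, and $\|\bar J\|_k\lesssim\lambda$ by Lemma~\ref{lem:conc}. We have $\ell_0\ge2$, $\log(1/p)\asymp u$, and
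\[
|\ell_0-\log(1/p)|\le2+|\log\lambda|+\log J_0.
\]
So both $\ell_0/u$ and $u/\ell_0$ are at most $K\lambda J_0$. For $1\le j\le m$ we have $\alpha/(m+1)\le c_\alpha(j)\le\alpha j^2/m$, because $j(m+1-j)\ge m$. Thus \eqref{eq:clip} gives
\[
\frac1{(m+1)J_0\ell_0}\le\hat\tau\le\frac{J_0\bar J^2}{m\ell_0}.
\]
Since $t_*\asymp\lambda/(mu)$, it follows that $\hat\tau/t_*\le K\bar J^4$ and $t_*/\hat\tau\le K\lambda^2\bar J^2$. As $\psi(x)\le x+1/x$,
\begin{equation}\label{eq:crude}
\|\psi(\hat\tau/t_*)\|_2\lesssim\lambda^4.
\end{equation}
By Lemma~\ref{lem:scloo} and \eqref{eq:A}, this proves the first assertion when $\lambda$ is bounded. By a subsequence argument, it remains to prove the second. Assume $\lambda\to\infty$.

\emph{The limit law.} Put $\alpha(y)=\alpha^\circ e^{y/\sqrt{\mu_*}}$ and $T(y)=\sqrt{\mu_*}\log(\tau_{\alpha(y)}/t_*)$, and fix $y$. By \eqref{eq:sens}, $\sqrt{\mu_*}\log\rho_{\alpha(y)}\to y$. Hence $\kappa_{\alpha(y)}\sim\mu_*$, and the variance of $N(t_{\alpha(y)})-N(t_*)$ is at most $n|F(t_{\alpha(y)})-F(t_*)|=o(\mu_*)$. Lemma~\ref{lem:fluct}(c) therefore gives $T(y)-U_0\to y$ in probability. Since $T$ is nondecreasing, the convergence is uniform on compact sets. By Lemma~\ref{lem:est},
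\[
\sqrt{\mu_*}\log(\hat\tau/t_*)=T(\hat y)=U_0+\hat y+o_P(1)\ \Rightarrow\ N(0,\Sigma_C).
\]
Lemma~\ref{lem:shape}(c) then shows that $\mu_*\Delta(\hat\tau/t_*)\Rightarrow\Sigma_CZ^2/2$.

\emph{Uniform integrability.} Put $Y(y)=\mu_*\psi(\tau_{\alpha(y)}/t_*)$, so that $\mu_*\Delta(\hat\tau/t_*)\le Y(\hat y)$. By \eqref{eq:crude}, Lemma~\ref{lem:est} and Cauchy--Schwarz, $\E[Y(\hat y)\one_{\Omega_m^c}]\to0$. For integers $|i|\le K\mu_*^{1/4}+1$, \eqref{eq:split}, \eqref{eq:sens} and Lemma~\ref{lem:fluct}(b) give $\|Y(i)\|_4\lesssim1+i^2$ uniformly. If $i\le\hat y<i+1$, then $Y(\hat y)\le Y(i)+Y(i+1)$, because $\tau_\alpha$ is monotone and $\psi$ is convex. Using Cauchy--Schwarz and the twelfth moment in Lemma~\ref{lem:est},
\[
\E[Y(\hat y)^2\one_{\Omega_m}]\lesssim\sum_i(1+i^2)^2\,\Pp(\Omega_m,\ i\le\hat y<i+1)^{1/2}\lesssim\sum_{i\in\mathbb Z}\frac{(1+i^2)^2}{(1+|i|)^6}<\infty.
\]
Hence $\mu_*\E\Delta(\hat\tau/t_*)\to\Sigma_C/2$. Lemma~\ref{lem:scloo} and \eqref{eq:A} finish the proof.
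\end{proof}

A rule that happens to use the threshold $t_*$ has zero excess risk, so a lower bound must let the parameter vary. For a sequence $\theta_m$ and $L>0$, define
\[
\mathfrak M_m(L)=\inf_\chi\ \sup_{|\theta-\theta_m|\le L/\sqrt\lambda}\bigl\{R_\theta(\chi)-R^{\mathrm{BO}}_\theta\bigr\},
\]
where $R_\theta(\chi)$ is the Bayes risk of $\chi$ under $\theta$. The infimum is over all procedures, which may be randomized and may depend on $\theta_m$. Quantities such as $\lambda$, $u$ and $A$ refer to $\theta_m$ unless another parameter is indicated.

\begin{theorem}[Second-order optimality]\label{thm:lower}
Let $\theta_m$ satisfy Assumption~\ref{as:2} with $\delta$ fixed.
\begin{enumerate}[label=(\alph*)]
\item $\liminf_m u\,\mathfrak M_m(1)/\delta_A>0$.
\item If $\lambda\to\infty$, then
\[
\lim_{L\to\infty}\liminf_{m\to\infty}\frac{u\,\mathfrak M_m(L)}{\delta_A}=\frac{B_C\Sigma_C}{2}.
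\]
For every $L$, the maximal excess risk of self-calibrated GBS over the ball is equivalent to $\delta_AB_C\Sigma_C/(2u)$.
\item If $\lambda\to\infty$ and only $p$ varies in the supremum, the limit in (b) is $B_C/2$. It is attained by GBS at the deterministic level $\alpha^\circ(\theta_m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} When $\lambda\to\infty$, any sequence $\theta'_m$ in the balls satisfies Assumption~\ref{as:2} with the same $C$ and with $u'\sim u$. So Theorem~\ref{thm:sc} gives the upper bound in (b). In (c), Lemma~\ref{lem:sens} gives $\log\{\alpha^\circ(\theta_m)/\alpha^\circ(\theta'_m)\}=o(\lambda^{-1/2})$. By \eqref{eq:sens}, the calibration term under $\theta'_m$ is then $o(1/\lambda)$. Theorem~\ref{thm:exact} gives excess risk $\sim\delta_AB_C/(2u)$.

\emph{Reduction to estimation.} Let $\chi_i(X)$ be the probability that $\chi$ rejects $H_{0i}$, and let $T_i$ be its integral over $X_i\sim N(0,1)$. This is a function of the other $n$ observations. Given those observations, the Neyman--Pearson lemma bounds the power of $\chi_i$ by $G_\theta(T_i)$. They are independent of $(\nu_i,X_i)$, so
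\begin{equation}\label{eq:np}
R_\theta(\chi)-R_\theta^{\mathrm{BO}}\ge\frac{A_\theta}{m}\sum_{i=1}^m\E_\theta\Delta_\theta\bigl(T_i/t_*(\theta)\bigr).
\end{equation}
Fix $w=(w_1,w_2)$ and $x_1>0$. Consider $\theta(x)=\theta_m+xw/\sqrt{\mu_*}$ for $|x|\le x_1$, and put $\Gamma(x)=\sqrt{\mu_*}\log t_*(\theta(x))$. Let $\tilde T_i$ be the projection of $T_i$ onto the range of $t_*(\theta(x))$. By Lemma~\ref{lem:shape}(b), replacing $T_i$ by $\tilde T_i$ cannot increase the right side of \eqref{eq:np}. If $\lambda\to\infty$, then $\tilde T_i/t_*(\theta(x))\to1$ uniformly. By Lemma~\ref{lem:shape}(c,d), the excess risk at $\theta(x)$ is therefore at least
\begin{equation}\label{eq:quad}
(1+o(1))\,\frac{\delta_AB_C}{2u}\cdot\frac1m\sum_{i=1}^m\E_{\theta(x)}\bigl\{\sqrt{\mu_*}\log\tilde T_i-\Gamma(x)\bigr\}^2,
\end{equation}
uniformly in $x$ and $\chi$.

\emph{The information.} Put $\omega(y)=w_1+w_2(y^2-1)$. Lemma~\ref{lem:sens} gives $\Gamma'(x)\to\omega(\sqrt C)$ uniformly. Let $\phi_s$ be the $N(0,s^2)$ density. The mixture density $\varphi_\theta=(1-p)\phi+p\phi_s$ satisfies
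\[
w\cdot\nabla_\theta\varphi_\theta(z)=p\phi_s(z)\omega(z/s)-w_1p\phi(z).
\]
The second term is negligible, since $\int(p\phi)^2/\varphi_\theta\le p^2/(1-p)=o(p)$. For the first,
\[
\int\frac{\{p\phi_s(z)\omega(z/s)\}^2}{\varphi_\theta(z)}\,dz=p\int\Pp_\theta(\nu_1=1\mid X_1=sy)\,\omega(y)^2\phi(y)\,dy.
\]
The posterior odds at $sy$ equal $(sf)^{-1}e^{uy^2/2}=\exp\{u(y^2-C+o(1))/2\}$. So the posterior probability tends to $\one\{y^2>C\}$ for $y^2\ne C$. By dominated convergence along arbitrary parameter sequences, the Fisher information about $x$ in $n$ observations satisfies $I_m(x)\to\E\{\omega(Z)^2\mid Z^2>C\}$ uniformly.

\emph{Conclusion.} Give $x$ the prior density $x_1^{-1}\cos^2\{\pi x/(2x_1)\}$, whose Fisher information is $\pi^2/x_1^2$. The van Trees inequality \citep{GL1995} states that every estimator of $\Gamma(x)$ has prior-averaged mean squared error at least
\begin{equation}\label{eq:vt}
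\frac{\{\E\,\Gamma'(x)\}^2}{\E\,I_m(x)+\pi^2/x_1^2}.
\end{equation}
For (b), choose $w$ so that $\omega(y)=1-(M_1-C)(y^2-M_1)/\sigma^2$. Then both $\omega(\sqrt C)$ and $\E\{\omega(Z)^2\mid Z^2>C\}$ equal $\Sigma_C$. For (c), choose $w=(1,0)$, so that both equal $1$. The segment lies in the ball when $L$ is large. Insert \eqref{eq:vt} in \eqref{eq:quad} and let $x_1\to\infty$.

For (a), take $w=(1,0)$ and $x_1=\sqrt{q_*}$. On this segment $p$ changes by a bounded factor and $C$ is unchanged. So $A_\theta\asymp A$, $I_m$ is bounded, and $\Gamma'\to1$. The ratios $\tilde T_i/t_*(\theta(x))$ lie in a fixed compact subset of $(0,\infty)$, on which $\Delta_\theta(y)\gtrsim(\log y)^2$. Hence \eqref{eq:quad} holds up to a constant factor, and \eqref{eq:vt} is bounded away from zero.
\end{proof}

\begin{corollary}[Polynomial sparsity]
Let $p\asymp m^{-\beta}$ with $0<\beta\le1$, let $u\sim(2\beta/C)\log m$, and let $\delta$ be fixed. Then
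\[
\frac{\RS}{\RO}=1+O\Bigl(\frac{1}{m^{1-\beta}\log m}\Bigr),
\]
and this order is optimal in the sense of Theorem~\ref{thm:lower}.
\end{corollary}

\begin{proof}
Assumption~\ref{as:2} holds and $\RO\asymp\delta_Am^{1-\beta}$. Apply Theorems~\ref{thm:sc} and~\ref{thm:lower}(a).
\end{proof}

\section{Discussion}
\label{sec:discussion}

Nominal levels that are all ABOS can have very different excess risks, and Theorem~\ref{thm:exact} shows where the difference comes from. For a fixed loss ratio and $mp\to\infty$, the randomness of the step-down threshold costs only $B_C/(2u)$ missed signals. That is exactly the price of not knowing $p$. Not knowing the slab variance multiplies the price by $\Sigma_C$, which is about $1.85$ when $C=1$. Any further excess comes from the choice of level, and one recalibration removes it.

The results have limits. Theorem~\ref{thm:exact} concerns the original GBS procedure, which controls the FDR in finite samples, but we claim no such guarantee at the estimated level. Theorems~\ref{thm:sc} and~\ref{thm:lower} assume a fixed loss ratio and use the Gaussian form of the slab. When the expected number of signals is bounded, they give the optimal order but not the optimal constant.

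Finding that constant is a natural next problem. Another is to carry the second-order analysis over to the one-factor model of \citet{GC2026b}, where the omitted observation is no longer independent of the others.

\appendix
\section*{Appendix}
\section{Proofs of the Auxiliary Results}

We use the standard facts that $h$ is increasing, $h(z)>z$, $h(z)\sim z$ as $z\to\infty$, and $z_t^2\sim2\log(1/t)$ as $t\to0$. We also need a standard maximal inequality. For independent identically distributed pairs $(P_i,Y_i)$, put $S(t)=\sum_iY_i\one\{t_1<P_i\le t\}$. Then, for each integer $k\ge1$,
\begin{equation}\label{eq:max}
\E\sup_{t_1<t\le t_2}|S(t)-\E S(t)|^{2k}\le K_k\,\E\Bigl(\sum_iY_i^2\one\{t_1<P_i\le t_2\}\Bigr)^k.
\end{equation}
To obtain it, symmetrize with independent random signs. Given the data, the signed sums form a martingale when ordered by $P_i$, and the inequalities of Doob and Khintchine apply.

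\subsection*{Proof of Lemma~\ref{lem:shape}}
\begin{proof}
Since $t\,dz_t/dt=-1/h(z_t)$, direct calculation gives
\[
\frac{tg(t)}{G(t)}=\frac{h(z_t/s)}{s\,h(z_t)}\le\frac1s,\qquad e(t):=-\frac{tg'(t)}{g(t)}=(1-s^{-2})\frac{z_t}{h(z_t)}\in(0,1).
\]
The first relation proves (a). Put $\gamma(x)=g(xt_*)/g(t_*)$, so that $\Delta'=1-\gamma$. By the second relation, $\gamma(x)$ lies between $1$ and $1/x$. So $\Delta'(x)$ lies between $0$ and $\psi'(x)=1-1/x$, and integration gives (b).

Under Assumption~\ref{as:1}, \eqref{eq:zstar} gives $z_*^2\sim\log v\to\infty$. Fix $L>1$. Uniformly on $[1/L,L]$ we have $e(xt_*)\to1$ and hence $x\gamma(x)\to1$. Therefore
\[
\Delta''(x)=e(xt_*)\gamma(x)/x=(1+o(1))\psi''(x).
\]
As $\Delta'(1)=\psi'(1)=0$, it follows that $\Delta'=(1+o(1))\psi'$ on $[1/L,L]$. For $x>L$,
\[
\psi'(x)\ge\Delta'(x)\ge\Delta'(L)\ge(1-o(1))(1-1/L)\psi'(x).
\]
Since $L$ is arbitrary, integration from $1$ gives (c).

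Under Assumption~\ref{as:2}, $z_*^2\sim Cu$. If $\log(t/t_*)=o(u)$, then $z_t^2\sim2\log(1/t)\sim Cu$. Thus $G(t)\to q_*$ and
\[
tg(t)=\frac{G(t)h(z_t/s)}{s\,h(z_t)}\sim\frac{q_*B_C}{u}.
\]
If $\log x_0=o(u)$, this gives $x\gamma(x)\to1$ uniformly on $[x_0,1/2]$. There $\Delta'(x)/\psi'(x)=(x\gamma(x)-x)/(1-x)\to1$, which extends (c). Finally, \eqref{eq:A} follows from $A=\lambda\delta_At_*g(t_*)$ and $\RO=A+\lambda\delta_A(1-G(t_*))$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:loo}}
\begin{proof}
We have $N(d(J))<J$, and $N(d(J))\ge N(d(J-1))\ge J-1$ if $J>1$. So $N(d(J))=J-1$.

If $P_1\le d(J)$, then for each $j\le J$ at least $j$ of the $m$ $p$-values are at most $d(j)$. The procedure rejects the $J$ smallest, and $P_1$ is among them. If $P_1>d(J)$, the procedure stops at step $J$ and rejects only $p$-values at most $d(J)$. So $H_{01}$ is retained.

Since $J$ is independent of $(\nu_1,X_1)$, the expected loss on the first test is $\E R(d(J))/m$. The risk formula follows by symmetry.
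\end{proof}

\subsection*{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
Put $\Lambda(x)=nF(d(x))$, $\Lambda_1(x)=npG(d(x))$ and $b(x)=x-1-\Lambda(x)$. Assume $s\ge4$. On $(0,\varepsilon m]$, regularity and Lemma~\ref{lem:shape}(a) give
\begin{equation}\label{eq:elastic}
0\le(\Lambda-\Lambda_1)'(x)\le1-\varepsilon,\qquad 0\le x\Lambda_1'(x)\le(2/s)\Lambda_1(x).
\end{equation}
We have $b(1)<0$ and $b(x)\ge\varepsilon x-1-\lambda$. So the smallest root satisfies $\kappa\le(1+\lambda)/\varepsilon=o(m)$. The equation $b(\kappa)=0$ gives $\varepsilon\kappa\le1+\mu\le\kappa$.

Let $\eta=\varepsilon^2/16$. By \eqref{eq:elastic}, $\Lambda_1(x)/x$ is nonincreasing, so it is at most $\mu/(\eta\kappa)\le1/\eta$ for $x\ge\eta\kappa$. Thus, for large $m$,
\begin{equation}\label{eq:drift}
\Lambda_1'(x)\le\frac{2}{s\eta},\qquad b'(x)\ge\frac\varepsilon2\qquad(\eta\kappa\le x\le\varepsilon m).
\end{equation}
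In particular the root is unique.

Next we bound the point probabilities of $J=J(d)$. For $0\le i\le n/2$, Stirling's formula gives
\[
\Pp\{\mathrm{Bin}(n,q)=i\}\le(i+1)^{-1/2}\exp\{-n\,\mathrm{KL}(i/n,q)\},
\]
and the binary Kullback--Leibler divergence satisfies $\mathrm{KL}(x,q)\ge(x-q)^2/\{2\max(x,q)\}$. Since $J=j$ implies $N(d(j))=j-1$,
\begin{equation}\label{eq:point}
\Pp(J=j)\le j^{-1/2}\exp\Bigl\{-\frac{b(j)^2}{2\max(j-1,\Lambda(j))}\Bigr\},\qquad 1\le j\le\varepsilon m.
\end{equation}
We split $\E|J-\kappa|^k$ into three ranges.

Suppose $1\le j<\eta\kappa$. Then $\kappa>1/\eta$, so $\mu\ge\varepsilon\kappa/2$. By \eqref{eq:elastic},
\[
\Lambda(j)\ge\mu(j/\kappa)^{1/2}\ge(\varepsilon/2)\sqrt{j\kappa}\ge2j.
\]
So \eqref{eq:point} is at most $e^{-\Lambda(j)/8}\le e^{-\varepsilon\sqrt\kappa/16}$. This range contributes at most $\kappa^{k+1}e^{-\varepsilon\sqrt\kappa/16}\le K$.

Suppose $\eta\kappa\le j\le\varepsilon m$, and put $y=|j-\kappa|/\sqrt\kappa$. By \eqref{eq:drift}, $|b(j)|\ge\varepsilon y\sqrt\kappa/2$ and $\max(j-1,\Lambda(j))\le\max(j,\kappa)\le\kappa(1+y)$. Hence
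\[
\Pp(J=j)\le(\eta\kappa)^{-1/2}\exp\{-\varepsilon^2y^2/(8+8y)\}.
\]
Each unit interval of values of $y$ corresponds to at most $4\sqrt\kappa$ indices. So this range contributes at most $K\kappa^{k/2}$.

Finally, $J>\varepsilon m$ implies $N(d(j))\ge j$ for $j=\lfloor\varepsilon m\rfloor$, while $\Lambda(j)\le j-\varepsilon^2m/2$ for large $m$. Hoeffding's inequality bounds this probability by $e^{-\varepsilon^4m/2}$. The contribution is at most $m^ke^{-\varepsilon^4m/2}\le K$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:fluct}}
\begin{proof}
We use the elementary bound
\begin{equation}\label{eq:psibound}
\psi(x)\le2(x-1)^2+\log(1/x)\one\{x<1/2\}.
\end{equation}

(a) Consider a branching process with $\xi_1$ ancestors and $\mathrm{Poisson}(\alpha)$ offspring. Exploring one individual at a time shows that its total size has the law of $Q-1$. So $Q-1$ is a sum of $\mathrm{Poisson}(\mu+\alpha)$ many independent family sizes. Each has mean $(1-\alpha)^{-1}$, second moment $(1-\alpha)^{-3}$, and moments of every order bounded for $\alpha\le\bar\alpha$. All cumulants of $Q$ are thus $O(1+\mu)$, and
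\[
\E Q=\frac{1+\mu}{1-\alpha},\qquad \operatorname{Var}Q=\frac{\mu+\alpha}{(1-\alpha)^3},\qquad \|Q-\E Q\|_k\lesssim\sqrt{1+\mu}.
\]
The law of $Q$ is continuous in $(\mu,\alpha)$, so these moment bounds make $\V$ continuous. It is positive because $Q$ is nonconstant except at $(0,0)$.

Let $\mu\to\infty$ and $W'=Q/\E Q$. Then $W'\ge1/\E Q$, and $\Pp(W'<1/2)=O(\mu^{-k})$ for every $k$. By \eqref{eq:psibound}, $\mu\psi(W')$ is bounded in $L^2$. It differs by $o_P(1)$ from $\mu(W'-1)^2/2$, which is also bounded in $L^2$. Hence $\V\sim\operatorname{Var}(W')/2\sim1/\{2\mu(1-\alpha)\}$. Boundedness follows.

(b) Choose $\varepsilon$ with $\bar\alpha\le(1-\varepsilon)^3$, and keep the notation of the previous proof with $d=c_\alpha$. Since $\kappa=o(m)$, we have $t_\alpha\sim\alpha\kappa/m$. Then $\kappa=1+\mu+(1+o(1))\alpha\kappa$, which gives the equivalent of $\kappa$. Next,
\begin{equation}\label{eq:W}
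W-1=\frac{J-\kappa}{\kappa}\cdot\frac{m+1}{m+1-(1-\alpha)J},\qquad W\ge\frac{c_\alpha(1)}{c_\alpha(\kappa)}\ge\frac1{2\kappa}.
\end{equation}
The second factor in $W-1$ is at most $2$ if $J\le\varepsilon m$, and at most $m+1$ always. Lemma~\ref{lem:conc} gives $\|\sqrt\kappa(W-1)\|_k=O(1)$, and hence $\Pp(W<1/2)=O(\kappa^{-k})$ for every $k$. The bound on $\kappa\psi(W)$ follows from \eqref{eq:psibound}.

(c) Lemma~\ref{lem:loo} gives $b(J)=N(c_\alpha(J))-\Lambda(J)$. Fix $L$ and consider $|x-\kappa|\le L\sqrt\kappa$. On this interval, \eqref{eq:drift} and the formula for $c_\alpha$ give $b'(x)=1-\alpha+o(1)$. By \eqref{eq:max}, the oscillation of $N(c_\alpha(x))-\Lambda(x)$ over the interval is $O_P(\kappa^{1/4})$. Since $J-\kappa=O_P(\sqrt\kappa)$,
\[
(1-\alpha)(J-\kappa)=N(t_\alpha)-nF(t_\alpha)+o_P(\sqrt\kappa).
\]
Now use \eqref{eq:W}.

(d) Denote the limits by $\alpha_\infty$ and $\mu_\infty$. Suppose first that $\mu_\infty=\infty$. The variable $N(t_\alpha)$ is binomial with mean $\kappa-1\to\infty$ and vanishing success probability. So (c) gives $(1-\alpha)\sqrt\kappa(W-1)\Rightarrow N(0,1)$. By the moment bounds in (b), $\sqrt\kappa\,\E(W-1)\to0$ and
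\[
\E\psi(W)\sim\frac{1}{2\kappa(1-\alpha)^2}\sim\V_m.
\]
The third claim holds with $w=1/2$, by the bound on $\Pp(W<1/2)$ and \eqref{eq:W}.

If $\mu_\infty<\infty$, then $\kappa\to(1+\mu_\infty)/(1-\alpha_\infty)$. By \eqref{eq:W}, $W$ is bounded away from zero, so the third claim is trivial for small $w$. For each fixed $j$, Lemma~\ref{lem:shape}(a) gives
\begin{equation}\label{eq:Lambda}
\Lambda(j)\sim\mu+\alpha j.
\end{equation}
Suppose $\mu_\infty+\alpha_\infty>0$. By the Poisson limit for multinomial counts, $N(c_\alpha(1))$ and any fixed number of subsequent increments converge jointly to $\xi_1,\xi_2,\dots$ with the limiting parameters. Thus $J\Rightarrow Q$ and $W\Rightarrow Q/\E Q$. By (b), $\E W\to1$ and $\E\psi(W)\to\V(\mu_\infty,\alpha_\infty)>0$, as required.

Suppose finally that $\epsilon_m=\mu+\alpha\to0$. By \eqref{eq:Lambda}, $\Pp(J\ge2)\sim\epsilon_m$ and $\Pp(J\ge3)\le\Lambda(2)^2=O(\epsilon_m^2)$. Also $\kappa-1=\Lambda(\kappa)=O(\epsilon_m)$. So $W=1+O(\epsilon_m)$ on $\{J=1\}$ and $W\to2$ on $\{J=2\}$. On $\{J\ge3\}$ we have $\psi(W)\le W$, and H\"older's inequality gives
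\[
\E[W\one\{J\ge3\}]\le\|W\|_4\,\Pp(J\ge3)^{3/4}=o(\epsilon_m).
\]
Therefore $\E\psi(W)\sim\psi(2)\epsilon_m$ and $\E W-1=O(\epsilon_m)$. The same calculation applies to $Q/\E Q$ and gives $\V_m\sim\psi(2)\epsilon_m$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sens}}
\begin{proof}
On $[t_*/4,4t_*]$, Lemma~\ref{lem:shape} gives
\[
t\asymp p/u,\qquad F(t)\sim pq_*,\qquad tF'(t)\le t+pG(t)/s=o(p).
\]
Hence $a(t)\asymp1/u$ and $d\log a/d\log t\to1$ uniformly there. For such $t$, the number $1+nF(t)=o(m)$ solves the equation defining $\kappa_{a(t)}$. By the uniqueness in Lemma~\ref{lem:conc}, $t_{a(t)}=t$. The image of the interval under $a$ contains $[\alpha^\circ/2,2\alpha^\circ]$. This proves the first two claims and \eqref{eq:sens}.

Differentiating \eqref{eq:zstar} gives
\[
\nabla_\theta z_*^2=\Bigl(-\frac{2s^2}{u(1-p)},\ \frac{2(s^2-z_*^2)}{u}\Bigr)\to(-2,\,2-2C).
\]
Since $d\log t/d(z_t^2)=-h(z_t)/(2z_t)\to-1/2$, we obtain $\nabla_\theta\log t_*\to(1,C-1)$. Also $\nabla_\theta\log(z_*/s)\to(0,-1)$, so $\nabla_\theta\log\{pG(t_*)\}\to(1,M_1-1)$. The other part of $F(t_*)$ is $(1-p)t_*=o(p)$, and its logarithmic gradient is bounded. If $\lambda\to\infty$, it follows that $\nabla_\theta\log\{1+nF(t_*)\}\to(1,M_1-1)$. The logarithmic gradients of $1-t_*$ and $1+n(1-F(t_*))$ tend to zero. Subtraction gives the limit of $\nabla_\theta\log\alpha^\circ$.
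\end{proof}

\subsection*{Proof of Lemma~\ref{lem:scloo}}
\begin{proof}
Define
\begin{equation}\label{eq:Hr}
H_r(s,t)=\int_{|x|\ge z_t}x^{2r}\phi_s(x)\,dx,\qquad\text{so that}\qquad s\,\partial_sH_r=s^{-2}H_{r+1}-H_r.
\end{equation}
The equations \eqref{eq:moments} prescribe the values of $p\{H_r(s,t_0)-H_r(1,t_0)\}$ for $r=0,1$. The ratio of these two quantities is the average of $\partial_sH_1/\partial_sH_0$ over $(1,s)$, with the positive weight $\partial_sH_0$. With $y=z_{t_0}/s$, the formulas for $M_1$ and $M_2$ give
\[
\frac{\partial_sH_1}{\partial_sH_0}=z_{t_0}^2+2s^2\Bigl\{1+\frac1{y\,h(y)}\Bigr\},
\]
which is strictly increasing in $s$. So the ratio determines $s$, and then $p$ is determined.

By \eqref{eq:clip}, $\hat\alpha\ge\ell(j)^{-2}$ for $j\le J_0$, and hence $c_{\hat\alpha}(j)\ge d_0(j)$ for these $j$. This gives $\hat\tau\ge t_0$. The same inequality for the full sample shows that every hypothesis rejected in step 1 is rejected in step 4. This includes the case in which step 1 rejects everything, since $c_{1/2}\ge d_0$.

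If $P_1\le t_0$, then step 1 rejects $H_{01}$ by Lemma~\ref{lem:loo}. So step 4 rejects it, and also $P_1\le\hat\tau$. If $P_1>t_0$, then step 1 has the same rejections with and without the first observation. The full-sample level then equals $\hat\alpha$, and Lemma~\ref{lem:loo}, applied pathwise, shows that $H_{01}$ is rejected exactly when $P_1\le\hat\tau$. Thus the rejection event is always $\{P_1\le\hat\tau\}$. As $\hat\tau$ is independent of $(\nu_1,X_1)$, the risk formula follows by symmetry.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:est}}
\begin{proof}
\emph{The first-pass threshold.} Let $\kappa_0$ be the root in Lemma~\ref{lem:conc} for $d_0$. Then $\kappa_0\lesssim\lambda$. For $x\asymp\lambda$ we have $\ell(x)\asymp u$ and $d_0(x)\asymp p/u^2$, so $G(d_0(x))\to q_*$. If $\kappa_0<\lambda$, then \eqref{eq:elastic} gives
\[
\kappa_0\ge npG(d_0(\lambda))(\kappa_0/\lambda)^{2/s}.
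\]
Hence $\kappa_0\asymp\lambda$. Put $t_-=d_0(\kappa_0/2)$ and $I=[t_-,t_*]$. By Lemma~\ref{lem:conc}, the event $\kappa_0/2\le J_0\le2\kappa_0$ fails with probability $O(\lambda^{-k})$ for every $k$. On this event, $\ell_0\asymp u$ and $t_0\in I$ for large $m$. Uniformly on $I$, we have $t=o(p)$ and $z_t^2/s^2\to C$.

\emph{The empirical moments.} Put $S_r(t)=\sum_{i\ge2}(X_i/s)^{2r}\one\{P_i\le t\}$. For each fixed $r\ge0$, uniformly on $I$,
\begin{equation}\label{eq:Sr}
H_r(1,t)\sim tz_t^{2r}=o(ps^{2r}),\qquad\text{and hence}\qquad \E S_r(t)\sim\mu_*M_r.
\end{equation}
For $r=0,1$, let $U_r(t)=\{S_r(t)-\E S_r(t)\}/\sqrt{\mu_*}$ and $U_r=U_r(t_*)$. Let $U^*=\max_r\sup_{t\le t_*}|U_r(t)|$.

Expanding the power on the right of \eqref{eq:max} and using \eqref{eq:Sr} shows that $U^*$ has bounded moments of every order. Also $\E S_{2r}(t_*)-\E S_{2r}(t_-)=o(\mu_*)$, so \eqref{eq:max} with $k=1$ gives $\sup_{t\in I}|U_r(t)-U_r|\to0$ in probability. By Lyapunov's theorem, $(U_0,U_1)$ is asymptotically centred normal, with variances $1$ and $M_2$ and covariance $M_1$. Here the squared means contribute only $O(\lambda p)=o(\lambda)$ to the covariances of the $S_r$. Define
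\[
\Omega_m=\{\kappa_0/2\le J_0\le2\kappa_0,\ U^*\le\mu_*^{1/4}\}.
\]
Then $\Pp(\Omega_m^c)=O(\lambda^{-k})$ for every $k$.

\emph{Solving the equations.} For $\theta'=(\log p',\log s')$, let $\Psi_t(\theta')$ have coordinates
\[
\log\{(1-p')H_r(1,t)+p'H_r(s',t)\},\qquad r=0,1.
\]
By \eqref{eq:Hr} and \eqref{eq:Sr}, its Jacobian is $D(Cs^2/s'^2)+o(1)$, uniformly for $t\in I$ and $|\theta'-\theta|\le1$, where
\[
D(c)=\begin{pmatrix}1&M_1(c)-1\\[2pt]1&M_2(c)/M_1(c)-1\end{pmatrix}.
\]
The matrix $D=D(C)$ has determinant $\sigma^2/M_1>0$. On $\Omega_m$, the equations \eqref{eq:moments} read $\Psi_{t_0}(\theta')-\Psi_{t_0}(\theta)=y$, where the coordinates of $y$ are
\[
y_r=(1+o(1))\frac{U_r(t_0)}{M_r\sqrt{\mu_*}}=o(1).
\]
On a sufficiently small fixed ball around $\theta$, the map
\[
\theta'\mapsto\theta'-D^{-1}\{\Psi_{t_0}(\theta')-\Psi_{t_0}(\theta)-y\}
\]
has Lipschitz constant at most $1/2$ for large $m$, and it maps the ball into itself. Its fixed point is $\hat\theta$, by Lemma~\ref{lem:scloo}. Thus, on $\Omega_m$,
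\[
|\hat\theta-\theta|\le2|D^{-1}y|\le KU^*/\sqrt{\mu_*},\qquad \hat\theta-\theta=(D^{-1}+o(1))y.
\]
The second coordinate gives $\sqrt{\mu_*}\log(\hat s/s)=(U_1-M_1U_0)/\sigma^2+o_P(1)$.

\emph{The level.} By Lemma~\ref{lem:sens}, $\tilde\alpha\sim\alpha^\circ\asymp1/u$ on $\Omega_m$. There $\ell_0\asymp u\to\infty$ and $J_0\asymp\lambda\to\infty$, so $\tilde\alpha$ lies in the interval \eqref{eq:clip} and $\hat\alpha=\tilde\alpha$ for large $m$. The gradient in Lemma~\ref{lem:sens} now gives $|\hat y|\le KU^*$ on $\Omega_m$, which proves the stated bounds. It also gives
\[
\hat y=\frac{C-M_1}{\sigma^2}\,(U_1-M_1U_0)+o_P(1).
\]
In the normal limit, $U_1-M_1U_0$ has variance $\sigma^2$ and is uncorrelated with $U_0$. So $\hat y$ is asymptotically independent of $U_0$, with variance $(M_1-C)^2/\sigma^2=\Sigma_C-1$.
\end{proof}

\end{document}
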